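# The price of descent in simultaneous design and optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** One-shot methods coordinate state, adjoint and design iterations by requiring descent on a doubly augmented Lagrangian. We ask what this requirement costs. We consider linear-quadratic problems with any contractive solver, fixed weights that satisfy a descent condition with a margin, and Armijo steps in which the solver is not over-relaxed. Up to constant factors and one simulation, we determine the least number of alternating steps that divides the penalty gap by four from every starting point. The lower bound allows arbitrary design corrections, and a fixed preconditioner built from the exact sensitivities attains it. Both bounds persist near a nondegenerate minimizer of a smooth nonlinear problem. For boundary control of the Bratu equation with Jacobi's method, the best such method needs order $h^{-4}$ steps, against $h^{-2}$ for a simulation. This holds under mesh-uniform regularity assumptions, which are satisfied when the nonlinear term is dropped.

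**Keywords** One-shot optimization · Augmented Lagrangian · Retardation factor · Preconditioning · Lower bounds

## 1 Introduction

In many design problems, the state $y$ belonging to a design $u$ is available only as the limit of a slow iteration $y\leftarrow G(y,u)$. One then has to solve

$$(\mathrm P)\qquad \min_{y,u} f(y,u)\quad\text{s.t.}\quad y=G(y,u).$$

One-shot methods advance the state, the adjoint and the design together [7]. They aim at *bounded retardation*: the optimization should cost a fixed multiple of one simulation, however slow the solver is. Factors between 2 and 8 are reported in applications [9].

Hamdi and Griewank [10, 11] coordinate the three iterations by descent on an exact penalty function $L^a$ of the type introduced in [4]. In [11] they optimize its two weights, derive a preconditioner, and alternate between pure design and pure feasibility steps. On a Bratu problem they observe a retardation factor that appears to settle near 2 as the mesh is refined. The same penalty function underlies later extensions [5, 15].

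The existing quantitative analysis concerns particular schemes. It includes retardation estimates for model problems [6], a bound on the spectral radius of a multistep cycle [2], and step size conditions for linear inverse problems [1]. We know of no result that says how fast a method can be when it is obliged to decrease $L^a$.

We answer this question for linear-quadratic problems, and locally for nonlinear ones. For the steps of Sect. 1.1 and the admissible weights of Sect. 2.2, the best retardation factor has order

$$1+\vartheta p+\sqrt{p\bar p}.$$

Here $\vartheta$, $p$ and $\bar p$ measure the Hessian of the Lagrangian and the primal and dual sensitivities in the energy norm of the solver. The formula holds for each individual problem. It decides whether such descent methods can have bounded retardation, and for the example of [11], under the assumptions of Sect. 6, they cannot. Unlike the Maratos effect [12], the obstruction is present for affine constraints.

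The paper is organized as follows. Section 2 splits $L^a$ into a design part and a residual part. Section 3 proves the lower bound. Section 4 constructs a preconditioner that attains it and optimizes the weights. Section 5 treats nonmonotone line searches and finds the exact least number of design changes. Section 6 is devoted to the Bratu problem.

### 1.1 Problem statement

All spaces are finite dimensional and Euclidean, and $\|G_y\|\le\rho<1$. We write $|z|_M^2=z^\top Mz$. With $N=f+\bar y^\top G$, we collect state and adjoint in $x=(y,\bar y)$ and their residuals in

$$w=(r,\bar r)=(G-y,\;N_y^\top-\bar y).$$

A point is *feasible* if $w=0$. For fixed weights $\alpha,\beta>0$, the doubly augmented Lagrangian is

$$L^a=N-\bar y^\top y+\tfrac\alpha2|r|^2+\tfrac\beta2|\bar r|^2 .$$

Except in Sects. 4.3 and 6, $G$ is affine, $f$ is quadratic, and the reduced Hessian $H$ is positive definite. We then measure $x$ and $u$ from the solution. The *gap* $\Phi$ is $L^a$ minus its value at the solution.

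The alternating approach uses two kinds of steps:

- a *feasibility step* replaces $x$ by $x+\eta w$, with $0<\eta\le1$;
- a *design step* replaces $u$ by $u+v$, where we allow any vector $v$.

Fix $c\in(0,\frac12]$. A step $d$ from a point $z$ is an *Armijo step* if

$$L^a(z+d)-L^a(z)\le c\,d^\top\nabla L^a(z)\le0 .$$

When the residuals are affine and the Lagrangian is quadratic along a descent direction, the second line search of [11] enforces this with $c=\frac14$.

Let $\nu(\alpha,\beta)$ be the least $n$ such that, from every starting point, some sequence of at most $n$ Armijo steps of these two kinds divides $\Phi$ by four. The sequence may be chosen with full knowledge of the problem. Hence $\nu$ is a lower bound for every preconditioner, quasi-Newton update and sequencing rule.

To compare with a simulation, put

$$K=I-G_y,\qquad \bar K=\tfrac12(K+K^\top),\qquad \delta=\lambda_{\min}(\bar K)\in[1-\rho,\,2].$$

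From $\|G_y\|\le1$ we get

$$|Kr|^2\le2|r|^2_{\bar K},\qquad |K^\top r|^2\le2|r|^2_{\bar K}.\tag{1}$$

Thus a solver step of length $\frac12$ multiplies $|r|^2$ by at most $1-\delta/2$, and we take $1/\delta$ as the cost of one simulation. If $G_y$ is symmetric with largest eigenvalue $\rho$, this is $1/(1-\rho)$. Counting one simulation in any case, we define the retardation factor

$$R(\alpha,\beta)=1+\delta\,\nu(\alpha,\beta).$$

## 2 The penalty function in residual coordinates

### 2.1 A splitting of $L^a$

We have $w=Eu-Ax$, where

$$A=\begin{bmatrix}K&0\\-N_{yy}&K^\top\end{bmatrix},\qquad E=\begin{bmatrix}G_u\\N_{yu}\end{bmatrix},\qquad S=A^{-1}E=\begin{bmatrix}Z\\ \bar Z\end{bmatrix}.$$

The feasible points are $x=Su$, so $Z$ and $\bar Z$ are the sensitivities of the state and the adjoint. Let

$$P=\begin{bmatrix}\alpha I&0\\0&\beta I\end{bmatrix},\qquad Q=\begin{bmatrix}\alpha\bar K&0\\0&\beta\bar K\end{bmatrix}\succeq\delta P,\qquad \Pi=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$

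For fixed $u$, the Lagrangian $N-\bar y^\top y$ is quadratic in $x$ with gradient $\Pi w$. At its stationary point $Su$ it equals the reduced objective. Since $x-Su=-A^{-1}w$, it follows that

$$\Phi=\tfrac12|u|_H^2+\tfrac12w^\top Ww,\qquad W=P-\Pi A^{-1}=W^\top.\tag{2}$$

Explicitly, with $e=K^{-1}r$,

$$w^\top Ww=|w|_P^2-2\bar r^\top e-e^\top N_{yy}e.\tag{3}$$

Minimizing over $\bar r$ shows that $W\succ0$ is equivalent to the exactness condition [11, (12)],

$$\alpha\beta K^\top K\succ I+\beta N_{yy}.\tag{4}$$

A design step replaces $w$ by $w+Ev$, and a feasibility step replaces it by $w-\eta Aw$. The derivative of $\Phi$ with respect to $\eta$ at zero is $-w^\top Dw$, where $D$ is the symmetric part of $WA=PA-\Pi$:

$$w^\top Dw=|w|_Q^2-2\,\bar r^\top\big(I+\tfrac\beta2N_{yy}\big)r.\tag{5}$$

### 2.2 Admissible weights

Let $\vartheta=\|\bar K^{-1/2}N_{yy}\bar K^{-1/2}\|$. We call $(\alpha,\beta)$ *admissible* if

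$$\chi:=\chi_1+\chi_2\le\frac34,\qquad\text{where}\quad \chi_1=\frac1{\delta\sqrt{\alpha\beta}},\quad \chi_2=\frac{\beta\vartheta}{2\sqrt{\alpha\beta}}.\tag{6}$$

For comparison, the main condition [11, (15)] reads

$$\chi_0:=\frac{1+\beta\|N_{yy}\|/2}{(1-\rho)\sqrt{\alpha\beta}}<1,\tag{7}$$

and $\chi\le\chi_0$. The weights recommended in [11, Proposition 3.3] have $\chi_0^2\le\frac12$, by the first equation of [11, (89)]. They are therefore admissible.

Conversely, suppose that $N_{yy}\succeq0$ and that every nonzero $w$ is a descent direction, that is, $D\succ0$. Then (5) gives $\chi_1,\chi_2<1$, so $(8\alpha,\beta)$ is admissible. In this case (6) is the descent condition with a fixed margin.

**Proposition 2.1** *For admissible weights,*

$$\tfrac15P\preceq W\preceq2P,\qquad \tfrac14Q\preceq(1-\chi)Q\preceq D\preceq2Q,\qquad A^\top WA\preceq22\,Q.$$

*Proof* See the appendix. □

## 3 A lower bound for descent methods

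In Sects. 3 and 4 the weights are admissible. The governing quantity is

$$\kappa=\lambda_{\max}\big(H^{-1}S^\top QS\big)=\lambda_{\max}\big(H^{-1}(\alpha Z^\top\bar KZ+\beta\bar Z^\top\bar K\bar Z)\big).$$

### 3.1 The decrease caused by a solver step

We consider sequences with arbitrary designs $u_k$ that satisfy

$$x_{k+1}=x_k+\eta_kw_k,\qquad \eta_k\ge0,\qquad \Phi_k-\Phi_{k+1}\ge\tfrac c8\,\eta_k|w_k|_Q^2.\tag{8}$$

Armijo feasibility steps satisfy (8) because $D\succeq Q/4$. Design steps that do not increase $L^a$ satisfy it with $\eta_k=0$.

The coupled steps of [11, Sect. 3] are covered as well. There (7) holds and the direction is $s=(w,v)$ with $v=-B^{-1}N_u^\top$. The matrix $B$ is symmetric positive definite, with $B\succeq E^\top PE/\sigma$ and $\sigma=(1-\rho)(1-\chi_0^2)$. Since $\nabla_uL^a=N_u^\top+E^\top Pw$ and $\sigma\le2\delta(1-\chi)$, we obtain

$$-s^\top\nabla L^a=|w|_D^2+|v|_B^2-v^\top E^\top Pw\ \ge\ |w|_D^2-\tfrac\sigma4|w|_P^2\ \ge\ \tfrac12|w|_D^2 .$$

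Hence every Armijo step $\eta_k s$ with $\eta_k\ge0$ satisfies (8).

### 3.2 The cost of moving state and adjoint

State and adjoint can travel to their optimal values only along the residuals. By (8), travelling fast consumes much of the gap, and only $\Phi_0$ is available. The Cauchy–Schwarz argument that makes this precise is familiar from finite-time thermodynamics [13].

**Theorem 3.1** *There is a feasible starting point from which every sequence satisfying* (8) *and $\Phi_n\le\Phi_0/4$ has*

$$\sum_{k<n}\eta_k\ \ge\ \frac c{32}\Big(\kappa-\frac{64}\delta\Big).\tag{9}$$

*Proof* Choose $u_0$ with $S^\top QSu_0=\kappa Hu_0$ and $|u_0|_H=1$, and let $x_0=Su_0$. Then $\Phi_0=\frac12$, and (2) gives $|u_n|_H\le\frac12$ and $|w_n|_W\le\frac12$. Therefore

$$|S(u_n-u_0)|_Q\ge\sqrt\kappa\,|u_0^\top H(u_n-u_0)|\ge\tfrac12\sqrt\kappa .$$

For $z=A^{-1}w_n$, Proposition 2.1 yields

$$\tfrac14|z|_Q^2\le z^\top WAz\le|z|_W|w_n|_W\le\tfrac12\sqrt{2/\delta}\,|z|_Q,\qquad\text{so}\quad|z|_Q^2\le 8/\delta.\tag{10}$$

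As $x_n-x_0=S(u_n-u_0)-z$, we get $|x_n-x_0|_Q^2\ge\kappa/8-8/\delta$. On the other hand, (8) implies

$$|x_n-x_0|_Q^2\le\Big(\sum_{k<n}\eta_k\Big)\Big(\sum_{k<n}\eta_k|w_k|_Q^2\Big)\le\frac4c\sum_{k<n}\eta_k .$$

The two estimates give (9). □

## 4 Search for an optimal method

### 4.1 A nonsymmetric preconditioner

Let $\eta_*=1/100$ and

$$B=H+\eta_*^{-1}S^\top WAS=H+\eta_*^{-1}\big(\alpha Z^\top G_u+\beta\bar Z^\top N_{yu}-Z^\top\bar Z-\bar Z^\top Z\big).\tag{11}$$

This matrix uses the same sensitivities as $H=N_{uu}+N_{uy}Z+G_u^\top\bar Z$. The work of forming it is not included in our step counts. One *cycle* consists of the two steps

$$x^+=x+\eta_*w,\qquad u^+=u-B^{-1}\nabla_uL^a(x^+,u).\tag{12}$$

In general $B$ is not symmetric. Its skew part cancels the skew part of the response of the residuals to a moving design. This is why no symmetry assumption on $G_y$ is needed.

**Theorem 4.1** *Both steps in* (12) *are Armijo steps. From every starting point, the gap after $n\ge1$ cycles satisfies*

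$$\Phi_n\le\frac{6400\,(\kappa+1/\delta)}{n}\,\Phi_0 .\tag{13}$$

*Consequently, for $0<\varepsilon\le\frac14$, $O\big((\kappa+1/\delta)\log(1/\varepsilon)\big)$ cycles reduce the gap to $\varepsilon\Phi_0$.*

The proof bounds $\sum_k\Phi_k$, as in Datko's stability criterion [3]. It uses a mixed term of the kind employed in hypocoercivity [14].

*Proof* Write $\langle a,b\rangle=a^\top Wb$ and $T=\eta_*A$. Define a Euclidean norm by $[w]^2=\langle w,Tw\rangle=\eta_*|w|_D^2$. By Proposition 2.1,

$$|Tw|_W\le[w],\qquad [w]^2\ge\mu|w|_W^2,\qquad\mu=\delta/800<1.\tag{14}$$

Let $\Gamma=E^\top WT^{-1}E$ and $F=\frac12(\Gamma+\Gamma^\top)=\eta_*^{-1}S^\top DS$. Then $B=H+\Gamma^\top$, which is invertible because its symmetric part is $H+F$. Moreover,

$$|v|_F=[T^{-1}Ev]\ge|Ev|_W,\qquad \kappa':=\lambda_{\max}(H^{-1}F)\le200\,\kappa .$$

*Step 1: descent.* Let $u_k,w_k$ be the values at the start of cycle $k$, and let $v_k$ be its design correction. The feasibility step has slope $-[w_k]^2$ and lowers $\Phi$ by

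$$[w_k]^2-\tfrac12|Tw_k|_W^2\ge\tfrac12[w_k]^2.$$

The design step has slope $-v_k^\top Bv_k=-|v_k|_H^2-|v_k|_F^2$. Its curvature is $|v_k|_H^2+|Ev_k|_W^2\le|v_k|_H^2+|v_k|_F^2$. Both are therefore Armijo steps with constant $\frac12$, and

$$\sum_{k\ge0}d_k^2\le2\Phi_0,\qquad\text{where}\quad d_k^2=[w_k]^2+|v_k|_H^2+|v_k|_F^2.\tag{15}$$

*Step 2: a mixed term.* We claim that for all $v$ and $w$,

$$|\langle Ev,T^{-1}w\rangle|\le3\mu^{-1/2}|v|_F|w|_W.\tag{16}$$

Put $a=T^{-1}Ev$ and $z=T^{-1}w$. Then

$$\langle Ev,T^{-1}w\rangle=\big(\langle Ta,z\rangle+\langle a,Tz\rangle\big)-\langle a,w\rangle .$$

The bracket is twice the inner product belonging to $[\cdot]$, so its modulus is at most $2[a][z]$. From $[z]^2=\langle z,w\rangle$ and (14) we get $[z]\le\mu^{-1/2}|w|_W$. Also $|\langle a,w\rangle|\le\mu^{-1/2}[a]\,|w|_W$. Since $[a]=|v|_F$, this proves (16).

*Step 3: the design error.* By (2) and (12),

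$$Bv_k=-Hu_k-E^\top W(w_k-Tw_k),\qquad w_k=T^{-1}Ev_k-T^{-1}(w_{k+1}-w_k).$$

We insert the second identity into the term $E^\top Ww_k$ of the first and use $B+\Gamma=H+2F$. Multiplying by $u_k^\top$ gives

$$|u_k|_H^2=-u_k^\top(H+2F)v_k+\langle Eu_k,Tw_k\rangle+\langle Eu_k,T^{-1}(w_{k+1}-w_k)\rangle.\tag{17}$$

The first two terms on the right are together at most

$$|u_k|_H\big(|v_k|_H+2\sqrt{\kappa'}\,|v_k|_F+\sqrt{\kappa'}\,[w_k]\big)\le\tfrac12|u_k|_H^2+\tfrac12(1+5\kappa')\,d_k^2 .$$

With $\Psi_k=\langle Eu_k,T^{-1}w_k\rangle$, the third term equals

$$\Psi_{k+1}-\Psi_k-\langle Ev_k,T^{-1}w_{k+1}\rangle.$$

From (14)–(16) and $\Phi_k\le\Phi_0$ we obtain

$$|\Psi_k|\le3\sqrt{\kappa'/\mu}\;\Phi_0\le\tfrac32(\kappa'+1/\mu)\Phi_0,$$

$$\sum_k|\langle Ev_k,T^{-1}w_{k+1}\rangle|\le\frac3\mu\sum_k|v_k|_F[w_{k+1}]\le\frac3\mu\Phi_0 .$$

Summing (17) over $k<n$ therefore gives

$$\tfrac12\sum_{k<n}|u_k|_H^2\le(1+8\kappa'+6/\mu)\Phi_0.$$

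By (14) and (15), also $\frac12\sum_k|w_k|_W^2\le\Phi_0/\mu$. Hence

$$n\Phi_n\le\sum_{k<n}\Phi_k\le8(\kappa'+1/\mu)\Phi_0,$$

which implies (13). Applying (13) repeatedly gives the last assertion. □

### 4.2 Optimal weights and the retardation factor

Define

$$p=\lambda_{\max}(H^{-1}Z^\top\bar KZ),\qquad\bar p=\lambda_{\max}(H^{-1}\bar Z^\top\bar K\bar Z),$$

and let $R^*$ be the infimum of $R(\alpha,\beta)$ over all admissible weights.

**Theorem 4.2** *For every linear-quadratic problem with $\|G_y\|<1$ and $H\succ0$, and all admissible weights,*

$$R(\alpha,\beta)\asymp1+\delta\kappa,\qquad R^*\asymp1+\vartheta p+\sqrt{p\bar p}.\tag{18}$$

*The implied constants depend only on $c$. If $p,\bar p>0$, the order of $R^*$ is attained by the cycle* (12) *with*

$$\alpha=\frac{4t}\delta,\qquad\beta=\frac4{t\delta},\qquad t=\vartheta+\sqrt{\bar p/p}.\tag{19}$$

*Proof* Since $\eta_k\le1$ and $c\le\frac12$, Theorem 3.1 gives $R\ge\max\{1,c\,\delta\kappa/32\}$. Theorem 4.1 gives $\nu\le2\lceil25600(\kappa+1/\delta)\rceil$. This proves the first relation.

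Next, $\max\{\alpha p,\beta\bar p\}\le\kappa\le\alpha p+\beta\bar p$. Admissibility implies

$$\sqrt{\alpha\beta}\ge1/\delta,\qquad\alpha\ge\vartheta/\delta,\tag{20}$$

the latter because $\vartheta/(\alpha\delta)=2\chi_1\chi_2\le1$. Hence $\delta\kappa\ge\max\{\vartheta p,\sqrt{p\bar p}\}$.

For any positive $t\ge\vartheta$, the weights $\alpha=4t/\delta$ and $\beta=4/(t\delta)$ have $\chi_1=\frac14$ and $\chi_2\le\frac12$. They are admissible, and $\delta\kappa\le4(tp+\bar p/t)$. With $t$ from (19), this is at most $4\vartheta p+8\sqrt{p\bar p}$. If $p=0$, let $t\to\infty$ instead, and if $\bar p=0$, let $t\downarrow\vartheta$. □

As an example, take Richardson's iteration $G=y-\tau(\mathsf Ay-\mathsf Bu-g)$ with a symmetric positive definite stiffness matrix $\mathsf A$. Then

$$\vartheta=\tau^{-1}\|\mathsf A^{-1/2}f_{yy}\mathsf A^{-1/2}\|,\qquad p=\tau\|\mathsf A^{-1/2}\mathsf BH^{-1/2}\|^2,$$

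$$\bar p=\tau^{-1}\|\mathsf A^{-1/2}(f_{yu}+f_{yy}\mathsf A^{-1}\mathsf B)H^{-1/2}\|^2,$$

and $\tau$ cancels in the formula for $R^*$. Suppose that the control operator and the Hessian of $f$ are bounded with respect to the energy norm, and that $H$ is coercive, all uniformly in the mesh. Then bounded retardation is attainable. Dirichlet controls and flux observations in $L^2$ do not have this boundedness.

### 4.3 Nonlinear problems

The *linear-quadratic model* at a KKT point is the problem with the same matrices $G_y,G_u,N_{yy},N_{yu},N_{uu}$.

**Proposition 4.3** *Let $f$ and $G$ be $C^3$ near a KKT point with $\|G_y\|<1$ and $H\succ0$. Let the weights be admissible for the model at this point, let $\kappa,\delta,B$ be those of the model, and let $c<\frac12$.*

(i) *From all sufficiently close starting points,* (12) *consists of Armijo steps and at least halves the gap every $\lceil25600(\kappa+1/\delta)\rceil$ cycles.*

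(ii) *There are a neighborhood of the solution and feasible starting points tending to the solution with the following property. Every alternating Armijo sequence that stays in the neighborhood and divides the gap by four satisfies* (9) *up to $o(1)$.*

*Proof* The function $L^a$ is $C^2$, and its Hessian at the solution is that of the model, which is positive definite. By [11, (34)], its slope along the feasibility direction is exactly $-w^\top Dw$, with (5) evaluated at the current point. Its slope along the design step of (12) is exactly $-v^\top Bv$. By continuity, the Armijo inequalities of Step 1 hold with $\frac12-o(1)$ in place of $\frac12$. The cycle is a $C^1$ map whose derivative at the solution is the cycle of the model. So the stated number of cycles multiplies the gap by at most $\frac14+o(1)$, which proves (i).

For (ii), take a neighborhood in which the current $D$ dominates $Q/8$ and the gap is comparable to the squared distance from the solution. Then (8) holds there. Start at the feasible point whose design deviates by $\varepsilon u_0$, with $u_0$ as in Theorem 3.1. The final point lies within $O(\varepsilon)$ of the solution. At both end points the gap agrees with that of the model up to $o(\varepsilon^2)$, uniformly in the sequence. Apart from (8), the proof of Theorem 3.1 uses only these two points, so it applies after division by $\varepsilon^2$. □

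## 5 Weaker forms of descent

We return to linear-quadratic problems. If descent is not required at all, $\kappa$ enters only logarithmically. From a feasible point, a Newton step reaches $u=0$ with $|w|_W^2\le22\kappa|u_0|_H^2$, for admissible weights. By (14), another $O(\delta^{-1}\log(2+\kappa))$ feasibility steps bring the gap below $\Phi_0/4$. We now examine what lies between this and Armijo descent.

### 5.1 Nonmonotone line searches

Line searches such as that of [8] keep the iterates in the initial level set. We therefore allow steps that replace $x$ by $x+\eta w$, $|\eta|\le1$, and at the same time change $u$ arbitrarily, subject only to $\Phi_k\le\Phi_0$.

**Proposition 5.1** *Let the weights be admissible and $\kappa_1=\lambda_{\max}(H^{-1}S^\top PS)$. From the worst feasible starting point, the least number $n$ of such steps that divides the gap by four satisfies*

$$\tfrac15\sqrt{\kappa_1}-2/\delta\ \le\ n\ \le\ 1200\sqrt{\kappa_1}+1 .$$

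*Proof* Start at an eigenvector $u_0$ for $\kappa_1$ with $|u_0|_H=1$. Then $|w_k|_P\le\sqrt5$ for all $k$, so $|x_n-x_0|_P\le\sqrt5\,n$. Arguing as in Theorem 3.1, and using (10) with $Q\succeq\delta P$, we find $|x_n-x_0|_P\ge\frac12\sqrt{\kappa_1}-\sqrt8/\delta$. This gives the lower bound.

Conversely, let the start be feasible with $|u_0|_H=1$. Put $a=T^{-1}Eu_0$, so that $8|a|_W\le1200\sqrt{\kappa_1}$. For a positive integer $n\ge8|a|_W$, take $\eta=\eta_*$ and $u_k=(1-k^2/n^2)u_0$. With $s_j=(2j+1)/n^2$ for $j\ge0$ and $s_{-1}=0$, summation by parts gives

$$w_k=-\sum_{j=0}^{k-1}(s_j-s_{j-1})\big(I-(I-T)^{k-j}\big)a .$$

By (14), $I-T$ is nonexpansive for $|\cdot|_W$, so $|w_k|_W\le2s_{k-1}|a|_W\le k/(2n)$. Thus

$$2\Phi_k\le(1-k^2/n^2)^2+k^2/(4n^2).$$

The right side is at most $1$ for $k\le n$ and equals $\frac14$ at $k=n$. □

### 5.2 The number of design changes

One motive for alternating in [11] is that each design change may require a new mesh. We now count only design steps, and allow $x$ to be changed arbitrarily and free of charge between them. Put

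$$\kappa_0=\lambda_{\max}(H^{-1}\nabla_{uu}L^a),\qquad\psi=\arcsin\kappa_0^{-1/2}.$$

**Theorem 5.2** *Assume only* (4). *Consider sequences in which each step changes either $x$ or $u$, and $L^a$ never increases. From the worst feasible starting point, the least number of design steps needed to reach the solution is exactly $\lceil\pi/(4\psi)\rceil$. The same holds if we only require $\Phi_k\le\Phi_0$.*

The extremal sequence is a rotation composed of two reflections, as in Grover's search algorithm and its optimality proof [16].

*Proof* By (2), $\nabla_{uu}L^a=H+E^\top WE$, so $\lambda_{\max}(H^{-1}E^\top WE)=\cot^2\psi$. Start at a corresponding eigenvector $u_0$ with $|u_0|_H=1$. Define $\omega\in[0,\pi]$ by $\cos\omega=u_0^\top Hu$. In the initial level set, $|w|_W\le\sin\omega$. A design step from $\omega$ to $\omega'>\omega$ therefore satisfies

$$\cot\psi\,(\cos\omega-\cos\omega')\le|Ev|_W\le\sin\omega+\sin\omega' .$$

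By the sum-to-product formulas, this means $\omega'-\omega\le2\psi$. Since $\omega$ must go from $0$ to $\pi/2$, the lower bound follows.

Now take any feasible start with $|u_0|_H=1$. If $Eu_0=0$, one design step suffices. Otherwise write $Eu_0=\cot\psi'\,e$ with $|e|_W=1$ and $\psi\le\psi'<\pi/2$. Suppose that $(u,w)=(\cos\omega\,u_0,\sin\omega\,e)$, as is the case initially with $\omega=0$. Move the design to $\cos\omega'\,u_0$, where $\omega'=\min\{\omega+2\psi',\pi/2\}$.

If $\omega'<\pi/2$, the new residual is $-\sin\omega'\,e$, and we reverse its sign by a change of $x$. Neither step alters $\Phi$, and we repeat. If $\omega'=\pi/2$, then $u=0$ and $|w|_W\le1$, so $\Phi$ has not increased, and we set $w=0$. This uses $\lceil\pi/(4\psi')\rceil\le\lceil\pi/(4\psi)\rceil$ design steps. □

## 6 Application to the Bratu problem

The state equation is $\nabla^2y+\lambda e^y=0$ on the unit square, with $\lambda\ge0$. The state is periodic in the first coordinate $\xi$, and equals $\sin2\pi\xi$ on the lower edge and $u$ on the upper edge. The case $\lambda=1$ is the example of [11].

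As there, we use the five-point scheme with $h=1/m$ and Jacobi's method. Thus $G(y,u)_{ij}$ is the mean of the four neighbors plus $\lambda h^2e^{y_{ij}}/4$, for $i\in\mathbb Z_m$ and $0<j<m$. The discrete objective is not specified in [11]. With $\gamma>0$, we take

$$f=h\sum_i\Big(\frac{u_i-y_{i,m-1}}h-4-\cos2\pi ih\Big)^2+\gamma h\sum_i\Big(u_i^2+\frac{(u_{i+1}-u_i)^2}{h^2}\Big).$$

Let $J$ be the injection of $\mathbb R^m$ into the row $j=m-1$, and put $a=\lambda e^y$. Products of grid functions are taken componentwise. Then

$$K=K_0-\tfrac{h^2}4\operatorname{diag}(a),\qquad G_u=\tfrac14J,$$

$$N_{yu}=-\tfrac2hJ,\qquad N_{yy}=\tfrac2hJJ^\top+\tfrac{h^2}4\operatorname{diag}(a\bar y).$$

Here $4y^\top K_0y$ is the sum of the squared differences of $y$ along all grid edges, with zero boundary values. In particular,

$$\tfrac14JJ^\top\preceq K_0\preceq2I,\qquad \lambda_{\min}(K)\le\lambda_{\min}(K_0)=\sin^2\tfrac{\pi h}2\le\tfrac{\pi^2h^2}4.\tag{21}$$

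### 6.1 A global bound for all exact weights

Our first bound holds for the nonlinear problem itself. It needs neither admissibility nor a restriction on step lengths.

**Theorem 6.1** *Let the fixed weights satisfy* (4) *at one point where $\|G_y\|\le\rho<1$ and $a\bar y\ge-b$, with $b>0$. Consider any sequence made of Armijo design steps and of arbitrary changes of $x$ that do not increase $L^a$. If it moves the design from $u_0$ to $u_n\ne u_0$, it contains at least*

$$C\,h^{-4}\;\frac{h\,|u_n-u_0|^2}{L^a_0-L^a_n}\tag{22}$$

*design steps, where $C>0$ depends only on $b$ and $c$. If* (7) *holds at that point and $h$ is small, then $h^{-4}$ may be replaced by $h^{-6}$.*

The numerator in (22) is the squared discrete $L^2$ distance. If both end points are feasible, the denominator is at most the initial value of $f$.

*Proof* For fixed $x$, $L^a$ is quadratic in $u$, and

$$\nabla_{uu}L^a\succeq MI,\qquad M=\alpha/16+4\beta/h^2\ge\sqrt{\alpha\beta}/h.$$

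Testing (4) with an eigenvector of $K$ for $\delta$ gives $\alpha\beta\delta^2>1-\beta bh^2/4$. So either $\beta\ge2/(bh^2)$ or $\alpha\beta\ge1/(2\delta^2)$. By (21), in both cases $M\ge C'h^{-3}$ with $C'=C'(b)>0$. Under (7) and for small $h$, we even have

$$16M\ge\alpha\ge2\|N_{yy}\|/(1-\rho)^2\ge C''h^{-5},$$

because $\|N_{yy}\|\ge1/h$ and $1-\rho\le\delta$.

An Armijo design step $v$ has slope at most $-M|v|^2/2$, so it lowers $L^a$ by at least $cM|v|^2/2$. Hence $\sum|v|^2\le2(L_0^a-L_n^a)/(cM)$. By the Cauchy–Schwarz inequality, the number of design steps is at least $|u_n-u_0|^2/\sum|v|^2$. □

### 6.2 The exact order of the retardation

**Theorem 6.2** *Suppose that for all small $h$ there is a local minimizer at which*

$$a\le a_0<\pi^2,\qquad|a\bar y|\le b,\qquad H\succeq\gamma_0hI,\tag{23}$$

*with $a_0$, $b$ and $\gamma_0>0$ independent of $h$, the first two inequalities holding componentwise. Then the linear-quadratic model at this minimizer has*

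$$1/\delta=1/(1-\|G_y\|)\asymp h^{-2},\qquad R^*\asymp h^{-2}.$$

*Moreover, for all admissible weights, the nonmonotone sequences of Proposition* 5.1 *need at least a constant times $h^{-5/2}$ steps from the worst feasible start.*

For $\lambda=0$, (23) holds with $\gamma_0=2\gamma$, and the model is the problem itself. For $\lambda=1$ we assume (23) and have not verified it.

*Proof* All implied constants are independent of $h$. By (21) and (23), $K$ is bounded below by a positive multiple of $K_0$, and $\delta\asymp h^2$. As $G_y$ is symmetric with nonnegative entries, $\|G_y\|=1-\delta$. Also by (21), $J^\top K^{-1}J$ lies between two positive multiples of $I$. Consequently

$$\vartheta\asymp h^{-1},\qquad|Zv|_K\asymp|v|,\qquad|\bar Zv|_K\le|K^{-1/2}N_{yu}v|+\vartheta|Zv|_K\lesssim h^{-1}|v|.\tag{24}$$

We next show that $\mathbf 1^\top H\mathbf 1\lesssim1$. Let $z=Z\mathbf 1$ and $\ell_{ij}=jh$, so that $Kz=K_0\ell=J\mathbf 1/4$ and $|\ell|\asymp h^{-1}$. Then

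$$K(z-\ell)=\tfrac{h^2}4a\ell,\qquad K_0(z-\ell)=\tfrac{h^2}4az .$$

The first identity gives $|z|\lesssim h^{-1}$. It also gives $z\ge\ell$, since $K^{-1}$ has nonnegative entries.

The matrix $K_0^{-1}J/4$ has nonnegative entries and row sums $\ell_{ij}\le1$. Its column sums are equal by periodicity, hence at most $m/2$. Its norm is therefore at most $\sqrt{m/2}$, and the second identity gives $|J^\top(z-\ell)|\lesssim h^{1/2}$. Since $\mathbf 1-J^\top\ell=h\mathbf 1$, we conclude that

$$\mathbf 1^\top H\mathbf 1=\tfrac2h|\mathbf 1-J^\top z|^2+\tfrac{h^2}4\sum_{i,j}a_{ij}\bar y_{ij}z_{ij}^2+2\gamma\lesssim1 .$$

Together with (23), this shows $\lambda_{\min}(H)\asymp h$. By (24), $p\asymp h^{-1}$ and $\bar p\lesssim h^{-3}$, so Theorem 4.2 gives $R^*\asymp h^{-2}$.

Finally, (20) gives $\alpha\gtrsim h^{-3}$. Hence $\kappa_1\ge\alpha|z|^2/\mathbf 1^\top H\mathbf 1\gtrsim h^{-5}$, and Proposition 5.1 applies. □

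The factor near 2 in [11] was observed for $1/18\le h\le1/8$, with the stopping test $|w|_P^2+|B^{-1}N_u^\top|^2\le\varepsilon$. Under (7), the proof of Theorem 6.1 shows that the preconditioner [11, (68)] satisfies

$$B\succeq\frac{\alpha}{16\sigma}I\gtrsim h^{-7}I.$$

With this matrix, the test accepts every feasible point whose reduced gradient is below a constant times $\sqrt\varepsilon\,h^{-7}$. On fine meshes it therefore does not certify optimality. This may explain the observation, but we have not repeated those runs, which also update the weights and approximate $B$ by BFGS.

## 7 Conclusion

For linear-quadratic problems with fixed admissible weights and solver steps of length at most one, the best retardation factor of alternating Armijo descent has order $1+\vartheta p+\sqrt{p\bar p}$. The preconditioner (11) attains it. For the Bratu example under (23), optimization by such descent costs the square of a simulation, and for admissible weights a line search that merely stays in the initial level set still has unbounded retardation.

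Our lower bounds concern a fixed reduction of the gap rather than the asymptotic rate, and the numerical constants are not optimized. It remains open how much can be gained by weights that vary over the grid or during the iteration.

## Appendix

*Proof of Proposition* 2.1 Let $e=K^{-1}r$. From $\delta|e|^2\le|e|_{\bar K}^2=e^\top r$ we get $|e|\le|r|/\delta$ and $|e|^2_{\bar K}\le|r|^2/\delta$. By (3) and (6),

$$|w^\top(W-P)w|\le\frac{2|r||\bar r|+\vartheta|r|^2}\delta\le\chi_1(1+2\chi_2)|w|_P^2\le\chi_1\big(\tfrac52-2\chi_1\big)|w|_P^2\le\tfrac{25}{32}|w|_P^2 .$$

This gives the bounds on $W$. By (5),

$$|w^\top(D-Q)w|\le(2/\delta+\beta\vartheta)\,|r|_{\bar K}|\bar r|_{\bar K}\le\chi|w|_Q^2,$$

which gives the bounds on $D$.

Finally, $\bar K\preceq2I$ implies $|N_{yy}r|^2\le2\vartheta^2|r|_{\bar K}^2$, and $\beta\vartheta^2=4\chi_2^2\alpha\le\frac94\alpha$. Using (1), we find

$$|Aw|_P^2\le\alpha|Kr|^2+2\beta|K^\top\bar r|^2+2\beta|N_{yy}r|^2\le11\alpha|r|_{\bar K}^2+4\beta|\bar r|_{\bar K}^2\le11|w|_Q^2 .$$

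Since $W\preceq2P$, it follows that $A^\top WA\preceq22\,Q$. □
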